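# Sample Complexity of Sinkhorn Barycenters via Zeros of Laplace Transforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the barycenter of a family of distributions under the debiased Sinkhorn divergence can be learned from data. Existing guarantees control the objective at the rate $n^{-1/2}$. They leave open whether this rate is optimal, and how stable the barycenter itself is. We answer both questions for the quadratic cost on a cube, at every fixed regularization and dimension. With $n$ samples per input, the minimax excess risk is $1/n$ up to a logarithmic factor. The minimax Wasserstein error, however, is $\Theta(\log\log n/\log n)$, even for two smooth and nearly uniform inputs. With $m$ inputs drawn from a population, the minimax excess risk is $m^{-1/2}\exp(-\Theta(\log m/\log\log m))$. The plug-in barycenter attains all of these rates. The slow rates come from complex zeros of the exponentiated Sinkhorn potentials. For almost every choice of weights, these zeros also make the barycenter singular, unless the inputs are translates of one another.

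## 1 Introduction

Barycenters are the standard way to average probability distributions while respecting the geometry of the sample space. The debiased Sinkhorn divergence is an attractive loss for this task. It is convex in each argument (Feydy et al., 2019), it removes the blur of entropic transport (Janati et al., 2020), and it can be estimated at the rate $n^{-1/2}$ in any dimension (Genevay et al., 2019). In applications each input is seen through $n$ samples, and the $m$ inputs may themselves be drawn from a population. One would therefore like to know how much data the barycenter requires.

Earlier results fall into three groups, according to the barycenter they treat.

(i) Unregularized Wasserstein barycenters are Hölder stable when the inputs have densities bounded above and below on a convex domain, and so can be learned at polynomial rates (Carlier et al., 2024). The squared error is $O(1/m)$ on the line (Bigot et al., 2018), and in higher dimension under regularity of the transport maps (Le Gouic et al., 2023).

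(ii) Adding a convex penalty on the density of the barycenter also gives stability and polynomial rates (Bigot et al., 2019; Chizat, 2023).

(iii) For the Sinkhorn barycenter, the known rates concern the objective. Luise et al. (2019) bound the excess risk by $O(n^{-1/2})$. Mallery et al. (2025) estimate the optimal value at a dimension-free rate, and note that a stronger form of their result fails. Portales et al. (2025) treat barycenters with a bounded number of atoms. To our knowledge, no faster rate has been proved, and it has remained open whether the barycenter itself can be learned at any polynomial rate in Wasserstein distance.

We approach these questions by viewing the exponentiated Sinkhorn potentials as entire functions. Write $\ell(x)=\log x/\log\log x$ for $x\ge16$. Our contributions are the following.

- We improve the excess risk from $O(n^{-1/2})$ to $O((\log n)^d/n)$, with no regularity assumption on the inputs, and prove a lower bound of order $1/n$.
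- We show that the Wasserstein modulus of continuity of the barycenter is of exact order $1/\ell(1/\eta)$, and that its minimax estimation error is of exact order $1/\ell(n)$. The hard instances satisfy the density assumption in (i). On them, the Sinkhorn barycenter needs exponentially more samples than the unregularized one.
- We show that the minimax excess risk in the number of inputs is $m^{-1/2}e^{-\Theta(\ell(m))}$, so no estimator has a fast rate in $m$.
- We show that, for almost all weights, the barycenter has no density unless the inputs are translates of one another.

**Notations.** Let $\mathcal X=[-1,1]^d$, and let $\mathcal M$ be the set of probability measures on $\mathcal X$ with the Wasserstein distance $W_1$. A *population* is a probability measure on $\mathcal M$. The 1-Wasserstein distance between populations, with ground metric $W_1$, is $\mathcal W_1$. We fix $\gamma>0$ and put $\kappa=1/\gamma$ and $M=4\kappa d$. The positive constants $c,C$ depend only on $\gamma$ and $d$ unless stated otherwise, and may change from line to line. Sup norms and oscillations are taken over $\mathcal X$.

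For finite signed measures $\sigma,\tau$ on $\mathcal X$ and $z\in\mathbb C^d$, define
$$L\sigma(z)=\int e^{\kappa z\cdot x}d\sigma(x),\qquad \langle\sigma,\tau\rangle=\int L\sigma\,d\tau=\sum_{j\in\mathbb N^d}\frac{\kappa^{|j|}}{j!}\int x^jd\sigma\int x^jd\tau. \tag{1}$$
The Laplace transform $L\sigma$ is entire and of exponential type. Since moments determine $\sigma$, the form $\langle\cdot,\cdot\rangle$ is an inner product. Its norm is written $\|\sigma\|$.

### 1.1 Related Work on Potentials and Mixtures

Several of our tools have known antecedents. Bounding a Sinkhorn divergence from below by a kernel norm is due to Séjourné et al. (2019). Rigollet and Stromme (2025) use strong concavity of the dual to obtain fast rates for a fixed pair of measures. Lemma 2 adapts these two arguments. To perturb a marginal, we use the Hilbert-metric argument of Luise et al. (2019) and Shen et al. (2020).

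Counting atoms with Jensen's formula follows Polyanskiy and Wu (2020), who study the nonparametric maximum likelihood estimator for mixtures. Passing from moments to $W_1$ by polynomial approximation follows Kong and Valiant (2017) and Wu and Yang (2020). The rate $\log\log n/\log n$ appears in the latter work for Gaussian deconvolution. Here the samples carry no noise, and the ill-posedness comes from the barycenter map.

## 2 Sinkhorn Barycenter and Its Estimation

For $\alpha,\beta\in\mathcal M$, let $\Pi(\alpha,\beta)$ be the set of couplings, and define
$$\mathrm{OT}_\gamma(\alpha,\beta)=\min_{\pi\in\Pi(\alpha,\beta)}\int\tfrac12|x-y|^2d\pi+\gamma\,\mathrm{KL}(\pi\|\alpha\otimes\beta),$$
$$S_\gamma(\alpha,\beta)=\mathrm{OT}_\gamma(\alpha,\beta)-\tfrac12\mathrm{OT}_\gamma(\alpha,\alpha)-\tfrac12\mathrm{OT}_\gamma(\beta,\beta).$$
The *Sinkhorn barycenter* $\alpha_P$ of a population $P$ minimizes $F_P(\alpha)=\int S_\gamma(\alpha,\beta)\,dP(\beta)$ over $\mathcal M$. The *excess risk* is $\mathcal E_P(\alpha)=F_P(\alpha)-F_P(\alpha_P)$.

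**Sampling Models.** We consider two models.

- *Fixed inputs.* Here $P=\sum_{i=1}^mw_i\delta_{\beta_i}$ with known weights, and we observe $n$ independent points from each $\beta_i$.
- *Random inputs.* Here $P$ is arbitrary, $\beta_1,\dots,\beta_m$ are drawn independently from $P$, and $w_i=1/m$. We observe $n$ independent points from each $\beta_i$, or $\beta_i$ itself if $n=\infty$.

An estimator is any measurable, possibly randomized, map from the data to $\mathcal M$. The *plug-in estimator* is $\hat\alpha=\alpha_{\hat P}$, where $\hat P=\sum_iw_i\delta_{\hat\beta_i}$ and $\hat\beta_i$ is the empirical measure.

**The Dual Formulation.** Let
$$\Phi(\alpha,\beta)=\max_{\pi\in\Pi(\alpha,\beta)}\ \kappa\int x\cdot y\,d\pi-\mathrm{KL}(\pi\|\alpha\otimes\beta).$$
Expanding the square gives $\kappa S_\gamma(\alpha,\beta)=\frac12\Phi(\alpha,\alpha)+\frac12\Phi(\beta,\beta)-\Phi(\alpha,\beta)$. We use the following standard facts.

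**Lemma 1** (Potentials; see Feydy et al., 2019). *For $\alpha,\beta\in\mathcal M$ there is a pair $(\varphi,\psi)=(\varphi_{\alpha,\beta},\psi_{\alpha,\beta})$, unique up to $(\varphi+t,\psi-t)$, such that on $\mathbb R^d$*
$$\varphi=\log L(e^{-\psi}\beta),\qquad \psi=\log L(e^{-\varphi}\alpha).$$
*The optimal coupling has density $h_{\alpha,\beta}(x,y)=e^{\kappa x\cdot y-\varphi(x)-\psi(y)}$ with respect to $\alpha\otimes\beta$, and*
$$\Phi(\alpha,\beta)=\int\varphi\,d\alpha+\int\psi\,d\beta=\min_{u\in C(\mathcal X)}\int u\,d\beta+\int\log L(e^{-u}\beta)\,d\alpha. \tag{2}$$
*Under the normalization $\varphi(0)=0$, weak convergence of $(\alpha,\beta)$ implies uniform convergence of $(\varphi,\psi)$ on $\mathcal X$. If $\alpha=\beta$, one can instead normalize so that $\varphi=\psi=:p_\alpha$. Finally, $S_\gamma\ge0$.*

We put $a_\alpha=e^{-p_\alpha}\alpha$, so that $e^{p_\alpha}=La_\alpha$ and $\|a_\alpha\|=1$.

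## 3 Methodology

We first expand the objective around a reference measure, which identifies its curvature. We then describe what this curvature controls, and how complex zeros limit it.

**Expansion of the Objective.** For $\alpha,\alpha^\circ,\beta\in\mathcal M$, define
$$H(\alpha|\alpha^\circ)=\int(p_\alpha-p_{\alpha^\circ})\,d\alpha,\qquad D_\beta(\alpha|\alpha^\circ)=\Phi(\alpha^\circ,\beta)+\int\varphi_{\alpha^\circ,\beta}\,d(\alpha-\alpha^\circ)-\Phi(\alpha,\beta).$$
With $V_{P,\alpha^\circ}=p_{\alpha^\circ}-\int\varphi_{\alpha^\circ,\beta}\,dP(\beta)$, formula (2) gives the identity
$$\kappa\big(F_P(\alpha)-F_P(\alpha^\circ)\big)=H(\alpha|\alpha^\circ)+\int D_\beta(\alpha|\alpha^\circ)\,dP(\beta)+\int V_{P,\alpha^\circ}\,d(\alpha-\alpha^\circ). \tag{3}$$

**Lemma 2** (Curvature). *Let $r(y)=\int h_{\alpha^\circ,\beta}(x,y)\,d(\alpha-\alpha^\circ)(x)$. Then*
$$\tfrac12\|a_\alpha-a_{\alpha^\circ}\|^2\le H(\alpha|\alpha^\circ)\le\tfrac12\|e^{-p_{\alpha^\circ}}(\alpha-\alpha^\circ)\|^2, \tag{4}$$
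$$\tfrac12e^{-M}\,\mathrm{Var}_\beta(\psi_{\alpha,\beta}-\psi_{\alpha^\circ,\beta})\le D_\beta(\alpha|\alpha^\circ)\le e^M\|r\|_{L^2(\beta)}^2. \tag{5}$$

**Proposition 1** (Optimality). *The barycenter exists and is unique. A measure $\alpha^\circ$ equals $\alpha_P$ if and only if $V_{P,\alpha^\circ}$ attains its minimum over $\mathcal X$ at every point of $\operatorname{supp}\alpha^\circ$. For all $\alpha\in\mathcal M$,*
$$\kappa\mathcal E_P(\alpha)\ge\tfrac12\|a_\alpha-a_{\alpha_P}\|^2+\int D_\beta(\alpha|\alpha_P)\,dP(\beta),\qquad S_\gamma(\alpha,\alpha_P)\le C\mathcal E_P(\alpha). \tag{6}$$

Both statements are proved in Appendix A.

**From Curvature to Distances.** The norm (1) sees low-order moments well and high-order moments poorly. Let $\mathcal F=\{\log Lb:b\in\mathcal M\}$, which contains every potential up to an additive constant, and put
$$\omega(\alpha,\alpha')=\sup_{f\in\mathcal F}\Big|\int f\,d(\alpha-\alpha')\Big|.$$
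Since $D_\beta\ge0$ and the members of $\mathcal F$ are uniformly Lipschitz,
$$|\Phi(\alpha,\beta)-\Phi(\alpha',\beta)|\le\omega(\alpha,\alpha')\le CW_1(\alpha,\alpha'). \tag{7}$$

**Lemma 3** (Polynomial approximation). *Let $k\ge1$.*

*(i) Every $f\in\mathcal F$ is within $Ce^{-ck}$, in sup norm, of a polynomial of degree at most $k$.*

*(ii) $\omega(\alpha,\alpha')\le Ce^{-ck}+(Ck)^{k/2}\|a_\alpha-a_{\alpha'}\|$.*

*(iii) $W_1(\alpha,\alpha')\le C/k+(Ck)^{k/2}\|a_\alpha-a_{\alpha'}\|$.*

*(iv) For $m\ge2$, the space $(\mathcal M,\omega)$ has a $1/m$-net of size at most $\exp(C(\log m)^{d+1})$.*

The proof is in Appendix B.1.

**Counting Atoms.** In dimension one, Proposition 1 places the support of the barycenter among the zeros of an entire function built from Laplace transforms. We will show that this function cannot be too small near a complex zero of one of the transforms. The next lemma then limits the size of the support.

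**Lemma 4** (Zero counting). *Let $G$ be entire on $\mathbb C$ with $|G(z)|\le C_0e^{C_0|z|}$. Suppose that $|G(z_1)|\ge\eta^{C_0}$ for some $|z_1|\le C_0$. For small $\eta$, the function $G$ has at most $C\ell(1/\eta)$ zeros in $[-1,1]$, where $C$ depends only on $C_0$.*

*Proof.* Let $N$ be the number of these zeros. Jensen's formula on the disc with center $z_1$ and radius $R=\log(1/\eta)$ gives
$$N\log\frac{R}{C_0+1}\le\log C_0+C_0(R+C_0)+C_0R.\qquad\square$$

## 4 Analysis

### 4.1 Singularity of the Barycenter

**Theorem 1** (Singularity). *Let $P=\sum_{i=1}^mw_i\delta_{\beta_i}$, with weights linearly independent over $\mathbb Q$. Either the $\beta_i$ are all translates of one another, or $\operatorname{supp}\alpha_P$ has Lebesgue measure zero. In the second case the support is finite if $d=1$.*

The proof is in Appendix C.1. The hypothesis holds for almost every weight vector. It cannot simply be dropped, as the example in Appendix D.2 shows. The theorem is consistent with the Gaussian barycenters computed by Janati et al. (2020), because Gaussians are not compactly supported and their Laplace transforms have no zeros.

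### 4.2 Stability Analysis

The barycenter of $\delta_\beta$ is $\beta$. A very small perturbation can collapse it onto a few points.

**Lemma 5** (Few atoms). *Let $d=1$, and let $\beta\in\mathcal M$ be any measure other than a Dirac mass. There are a smooth function $\theta$ with $\int\theta\,d\beta=0$, and a measure $\tilde\beta\in\mathcal M$ with a smooth density $d\tilde\beta/d\beta\in[\frac12,2]$, with the following property. For small $\eta>0$, the barycenters of*
$$P_\eta=\tfrac12\delta_\beta+\tfrac12\delta_{(1+\eta\theta)\beta}\qquad\text{and}\qquad Q_\eta=(1-\eta)\delta_\beta+\eta\,\delta_{\tilde\beta}$$
*are each supported on at most $C\ell(1/\eta)$ points. Here $C$ may depend on $\beta$.*

**Theorem 2** (Modulus of continuity). *For all small $\eta$,*
$$\frac{c}{\ell(1/\eta)}\le\sup_{\mathcal W_1(P,Q)\le\eta}W_1(\alpha_P,\alpha_Q)\le\frac{C}{\ell(1/\eta)}.$$

In particular, the barycenter map is not Hölder continuous for any exponent. The upper bound is proved in Appendix B.2, Lemma 5 in Appendix C.2, and the lower bound in Appendix D.1.

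### 4.3 Sample Complexity with Fixed Inputs

The plug-in barycenter depends on the data, so the sampling error must be controlled for all candidates $\alpha$ at once. Half of the curvature $D_\beta$ suffices to absorb it.

**Lemma 6** (Uniform deviation). *Fix $\alpha^\circ,\beta\in\mathcal M$, and let $\hat\beta$ be the empirical measure of $n\ge2$ independent points from $\beta$. There is a random variable $\xi\ge0$ with $\mathbb E\xi\le C(\log n)^d/n$ such that, almost surely, for all $\alpha\in\mathcal M$,*
$$\Phi(\alpha,\hat\beta)-\Phi(\alpha^\circ,\hat\beta)\le\Phi(\alpha,\beta)-\Phi(\alpha^\circ,\beta)+\tfrac12D_\beta(\alpha|\alpha^\circ)+\xi.$$

Call a measure *regular* if it has a smooth density, with values in $[\frac12,2]$, with respect to the uniform distribution on $\mathcal X$.

**Theorem 3** (Fixed inputs).

*(i) For all $m$, all weights, all inputs and all $n\ge16$,*
$$\mathbb E\,\mathcal E_P(\hat\alpha)\le\frac{C(\log n)^d}{n},\qquad \mathbb E\,W_1(\hat\alpha,\alpha_P)\le\frac{C}{\ell(n)}.$$

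*(ii) Take two inputs with equal weights. For all large $n$, every estimator $\tilde\alpha$ satisfies*
$$\sup_{\beta_1,\beta_2}\mathbb E\,\mathcal E_P(\tilde\alpha)\ge\frac{\gamma\sinh^2(d/\gamma)}{100\,n},\qquad \sup_{\beta_1,\beta_2\text{ regular}}\mathbb E\,W_1(\tilde\alpha,\alpha_P)\ge\frac{c}{\ell(n)}.$$

The proofs are in Appendices B.3, B.4, D.1 and D.3. By (6), part (i) also gives $\mathbb E\,S_\gamma(\hat\alpha,\alpha_P)\le C(\log n)^d/n$. The same estimator is therefore nearly parametric in Sinkhorn divergence and logarithmically slow in $W_1$.

**Remark 1.** Our constants grow exponentially in $d/\gamma$. Part (ii) shows that, for large $n$, the minimax excess risk itself contains such a factor. We do not determine whether any power of $\log n$ is needed in part (i).

### 4.4 Sample Complexity with Random Inputs

Sampling the inputs perturbs their weights. The optimal value is barely smoother than Lipschitz in these weights.

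**Lemma 7** (Sensitivity to the weights). *There are $\beta_+,\beta_-\in\mathcal M$ such that the populations $R_t=(\frac12+t)\delta_{\beta_+}+(\frac12-t)\delta_{\beta_-}$ satisfy, for small $t>0$ and all $\alpha\in\mathcal M$,*
$$\mathcal E_{R_t}(\alpha)+\mathcal E_{R_{-t}}(\alpha)\ge t\,e^{-C\ell(1/t)}.$$

**Theorem 4** (Random inputs).

*(i) For every population $P$, all $m\ge16$ and all $16\le n\le\infty$,*
$$\mathbb E\,\mathcal E_P(\hat\alpha)\le\frac{Ce^{-c\ell(m)}}{\sqrt m}+\frac{C(\log n)^d}{n},\qquad \mathbb E\,W_1(\hat\alpha,\alpha_P)\le\frac{C}{\ell(\min\{m,n\})}.$$
*The term in $n$ is zero if $n=\infty$.*

*(ii) For all large $m$ and all $n\le\infty$, every estimator $\tilde\alpha$ satisfies*
$$\sup_P\mathbb E\,\mathcal E_P(\tilde\alpha)\ge\frac{e^{-C\ell(m)}}{\sqrt m},\qquad \sup_P\mathbb E\,W_1(\tilde\alpha,\alpha_P)\ge\frac{c}{\ell(m)}.$$
*The second bound holds already for populations of regular measures.*

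The proofs are in Appendices B.4, D.1 and D.2. For $n\ge m$, the two parts match up to the values of $c$ and $C$. The lower bounds hold even for $d=1$, where averaging quantile functions gives the unregularized barycenter an excess risk of $O(1/m)$.

## 5 Broader Impact

These results are theoretical, but they bear on how Sinkhorn barycenters are interpreted. A small objective value does not certify the fine structure of the output, and spikes in a barycenter need not reflect any feature of the inputs. Our statements concern the quadratic cost on a cube at fixed $\gamma$. They do not address schemes in which $\gamma$ decreases with the sample size.

## Appendix A. Preliminaries on the Potentials

Since $\nabla\varphi\in\kappa\mathcal X$, both $\varphi$ and $x\mapsto\kappa x\cdot y$ oscillate by at most $2\kappa d$. Together with $\int h_{\alpha,\beta}(x,y)\,d\alpha(x)=1$, this gives
$$e^{-M}\le h_{\alpha,\beta}\le e^M\quad\text{on }\mathcal X^2. \tag{8}$$
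From $\|a_\alpha\|=1$ and $L\sigma(x)=\langle\delta_x,\sigma\rangle$ we also get
$$c\le a_\alpha(\mathcal X)\le C,\qquad c\le La_\alpha\le C\ \text{ on }\mathcal X,\qquad \|L\sigma\|_\infty\le C\|\sigma\|. \tag{9}$$

We will use the following way of prescribing a potential. Given $\alpha\in\mathcal M$ and a nonzero finite positive measure $b$ on $\mathcal X$, put
$$\beta=L(\alpha/Lb)\cdot b. \tag{10}$$
Then $\beta\in\mathcal M$ by Fubini's theorem, and the pair $\varphi=\log Lb$, $\psi=\log L(\alpha/Lb)$ solves the system of Lemma 1 for $(\alpha,\beta)$.

### A.1 Proof of Lemma 2

Write $p,a,\varphi,\psi,h$ for the objects attached to $\alpha$, and mark those attached to $\alpha^\circ$ with $\circ$.

By Jensen's inequality,
$$-H\le\log\int e^{p^\circ-p}d\alpha=\log\langle a,a^\circ\rangle\le\langle a,a^\circ\rangle-1=-\tfrac12\|a-a^\circ\|^2.$$
For the upper bound, apply the Gibbs variational inequality to the function $\kappa x\cdot y-p^\circ(x)-p^\circ(y)$ and the reference measure $\alpha\otimes\alpha$. This gives
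$$2H=\Phi(\alpha,\alpha)-2\int p^\circ d\alpha\le\log\|e^{-p^\circ}\alpha\|^2.$$
Write $e^{-p^\circ}\alpha=a^\circ+\sigma$ with $\sigma=e^{-p^\circ}(\alpha-\alpha^\circ)$. Since $\langle a^\circ,\sigma\rangle=\int d(\alpha-\alpha^\circ)=0$, we get $2H\le\log(1+\|\sigma\|^2)\le\|\sigma\|^2$. This proves (4).

For (5), let
$$\Delta(x,y)=\log\frac{h^\circ}{h}=(\varphi-\varphi^\circ)(x)+(\psi-\psi^\circ)(y).$$
Unmarked integrals and $\|\cdot\|_2$ now refer to $\alpha\otimes\beta$. The measure $h\,(\alpha\otimes\beta)$ has marginals $\alpha$ and $\beta$. The measure $h^\circ(\alpha\otimes\beta)$ has marginals $\alpha$ and $(1+r)\beta$. In particular $\int h^\circ=1$ and $\int r\,d\beta=0$. By (8) and Taylor's formula,
$$D_\beta=-\int h\Delta=\int h\,(e^\Delta-1-\Delta)\ge\tfrac12e^{-M}\|\Delta\|_2^2\ge\tfrac12e^{-M}\mathrm{Var}_\beta(\psi-\psi^\circ).$$

Next let $T=\int(h^\circ-h)\Delta$. Comparing marginals and using (8),
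$$e^{-M}\|\Delta\|_2^2\le T=\int(\psi-\psi^\circ)\,r\,d\beta\le\|\Delta\|_2\,\|r\|_{L^2(\beta)}.$$
Hence $T\le e^M\|r\|^2_{L^2(\beta)}$. Finally, $T-D_\beta=\int h^\circ\log(h^\circ/h)\ge0$. $\square$

### A.2 Proof of Proposition 1

By (7), $F_P$ is continuous on the compact set $\mathcal M$, so it has a minimizer. Along the segment $\alpha^\circ+t(\alpha-\alpha^\circ)$, Lemma 2 shows that the first two terms on the right of (3) are nonnegative and $O(t^2)$. Thus $\alpha^\circ$ is a minimizer if and only if $\int V_{P,\alpha^\circ}d(\alpha-\alpha^\circ)\ge0$ for all $\alpha$. This is the stated condition.

The first bound in (6) now follows from (3) and (4). It implies uniqueness, because $\alpha=La_\alpha\cdot a_\alpha$.

For the second bound, take $\alpha^\circ=\alpha_P$. Identity (3) for the population $\delta_{\alpha^\circ}$ reads $\kappa S_\gamma(\alpha,\alpha^\circ)=H(\alpha|\alpha^\circ)+D_{\alpha^\circ}(\alpha|\alpha^\circ)$, and $H\le\kappa\mathcal E_P(\alpha)$. The residual in (5) is
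$$r=e^{-p^\circ}L\big(a-a^\circ+(La/La^\circ-1)\,a\big).$$
By (9), $\|r\|_\infty\le C\|a-a^\circ\|$. Hence $D_{\alpha^\circ}(\alpha|\alpha^\circ)\le C\mathcal E_P(\alpha)$. $\square$

## Appendix B. Proof of the Upper Bounds

### B.1 Proof of Lemma 3

If $|\operatorname{Im}z_i|\le1/(\kappa d)$ for all $i$, then
$$\cos(1)\,Lb(\operatorname{Re}z)\le\operatorname{Re}Lb(z)\le|Lb(z)|\le Lb(\operatorname{Re}z).$$
So every $f\in\mathcal F$ is holomorphic and bounded by $C$ on a fixed product of Bernstein ellipses. Its coefficients in the tensor Chebyshev basis $(T_j)$ are therefore at most $Ce^{-c|j|}$. Truncating the expansion proves (i). The same argument applies to $f\cdot La_{\alpha'}$.

Let $q$ be a polynomial of degree at most $k$. Expanding it in the Chebyshev basis shows that its monomial coefficients have absolute sum at most $C^k\|q\|_\infty$. By (1), $|\int x^jd\sigma|\le(j!/\kappa^{|j|})^{1/2}\|\sigma\|$. Hence
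$$\Big|\int q\,d\sigma\Big|\le(Ck)^{k/2}\|q\|_\infty\|\sigma\|. \tag{11}$$

With $a=a_\alpha$ and $a'=a_{\alpha'}$, we have
$$\int f\,d(\alpha-\alpha')=\int f\,La'\,d(a-a')+\int f\,L(a-a')\,da.$$
By (9), the last term is at most $C\|f\|_\infty\|a-a'\|$. In the first term, replace $f\,La'$ by a polynomial of degree at most $k$ and apply (11).

- For $f\in\mathcal F$, the replacement error is $Ce^{-ck}$. This gives (ii).
- For a 1-Lipschitz $f$ with $f(0)=0$, the error is $C/k$ by Jackson's theorem. This gives (iii).

The coefficient bound also yields
$$\omega(\alpha,\alpha')\le C\max_{|j|\le k}\Big|\int T_j\,d(\alpha-\alpha')\Big|+Ce^{-ck}.$$
Take $k=\lceil C\log m\rceil$. The vector of these Chebyshev moments lies in a cube of dimension at most $(k+1)^d$. Divide the cube into cells of side $c/m$, and choose one measure for each occupied cell. This proves (iv). $\square$

For $k=\lceil\ell(N)/4\rceil$ we have $(Ck)^k=N^{1/4+o(1)}$. Combining (6) with part (iii), any random $\alpha$ satisfies, for $N\ge16$,
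$$\mathbb E\,\mathcal E_P(\alpha)\le CN^{-1/2}\quad\Longrightarrow\quad\mathbb E\,W_1(\alpha,\alpha_P)\le C'/\ell(N). \tag{12}$$

### B.2 The Upper Bound in Theorem 2

Since $F_Q(\alpha_Q)\le F_Q(\alpha_P)$, the symmetry of $\Phi$ and (7) give
$$\kappa\mathcal E_P(\alpha_Q)\le2\sup_\alpha\Big|\int\Phi(\alpha,\beta)\,d(P-Q)(\beta)\Big|\le C\,\mathcal W_1(P,Q).$$
Apply (12) with $N=1/\eta$. $\square$

### B.3 Proof of Lemma 6

Write $\psi=\psi_{\alpha,\beta}$, $\psi^\circ=\psi_{\alpha^\circ,\beta}$ and $D'=D_{\alpha^\circ}(\hat\beta|\beta)$. Exchanging the roles of the marginals in the definition of $D$,
$$\Phi(\alpha,\hat\beta)\le\Phi(\alpha,\beta)+\int\psi\,d(\hat\beta-\beta),\qquad \Phi(\alpha^\circ,\hat\beta)=\Phi(\alpha^\circ,\beta)+\int\psi^\circ d(\hat\beta-\beta)-D'.$$
By (5) and (8),
$$\mathbb ED'\le\frac{e^M}{n}\int h_{\alpha^\circ,\beta}^2\,d(\alpha^\circ\otimes\beta)\le\frac{e^{2M}}{n}.$$
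It remains to bound $\int f\,d(\hat\beta-\beta)$ for $f=\psi-\psi^\circ$.

By Lemma 3(i), there is $k\le C\log n$, independent of $\alpha$, such that $f$ is within $1/n$ of a polynomial $q$ of degree at most $k$. Let $(e_l)$ be an orthonormal basis, in $L^2(\beta)$, of the centered polynomials of degree at most $k$. Put
$$Z^2=\sum_l\Big(\int e_l\,d\hat\beta\Big)^2,\qquad\text{so that}\qquad \mathbb EZ^2\le\frac{(k+1)^d}{n}.$$
The sample lies in $\operatorname{supp}\beta$ almost surely. The Cauchy–Schwarz inequality then gives $|\int q\,d(\hat\beta-\beta)|\le Z\sqrt{\mathrm{Var}_\beta\,q}$. Therefore
$$\int f\,d(\hat\beta-\beta)\le Z\sqrt{\mathrm{Var}_\beta f}+\frac{Z+2}{n}\le\frac{e^{-M}}4\mathrm{Var}_\beta f+e^MZ^2+\frac{Z+2}{n}.$$
By (5), the first term on the right is at most $\frac12D_\beta(\alpha|\alpha^\circ)$. Take $\xi=D'+e^MZ^2+(Z+2)/n$. $\square$

### B.4 Proof of Theorems 3(i) and 4(i)

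Let $\alpha^\circ=\alpha_P$ and $P_m=\sum_iw_i\delta_{\beta_i}$, and define
$$U_\alpha(\beta)=\Phi(\alpha,\beta)-\Phi(\alpha^\circ,\beta)+\tfrac12D_\beta(\alpha|\alpha^\circ).$$
Apply Lemma 6 to each $\beta_i$, conditionally on the inputs, and put $\bar\xi=\sum_iw_i\xi_i$. If $n=\infty$, put $\bar\xi=0$. The inequality $F_{\hat P}(\hat\alpha)\le F_{\hat P}(\alpha^\circ)$ gives
$$\tfrac12\Phi(\hat\alpha,\hat\alpha)-\tfrac12\Phi(\alpha^\circ,\alpha^\circ)\le\int U_{\hat\alpha}\,dP_m+\bar\xi.$$
Subtract $\int U_{\hat\alpha}\,dP$ from both sides. The left side becomes $\kappa\mathcal E_P(\hat\alpha)-\frac12\int D_\beta(\hat\alpha|\alpha^\circ)\,dP$, so (6) gives
$$\tfrac\kappa2\,\mathcal E_P(\hat\alpha)\le\int U_{\hat\alpha}\,d(P_m-P)+\bar\xi. \tag{13}$$
With fixed inputs, $P_m=P$. Theorem 3(i) follows from (13) and (12).

Now consider random inputs. We have
$$2U_\alpha(\beta)=\Phi(\alpha,\beta)-\Phi(\alpha^\circ,\beta)+\int\varphi_{\alpha^\circ,\beta}\,d(\alpha-\alpha^\circ).$$
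Thus $U_{\alpha^\circ}=0$, and $|U_\alpha-U_{\alpha'}|\le\omega(\alpha,\alpha')$ by (7). Let $\mathcal N$ be the net of Lemma 3(iv). With the convention $0/0=0$, put
$$Y=\max_{\alpha\in\mathcal N}\frac{|\int U_\alpha\,d(P_m-P)|}{\omega(\alpha,\alpha^\circ)}\le2.$$
Hoeffding's inequality and a union bound give $\mathbb EY^2\le C(\log m)^{d+1}/m$. Approximate $\hat\alpha$ by a point of $\mathcal N$, and then use Lemma 3(ii) and (6):
$$\int U_{\hat\alpha}\,d(P_m-P)\le Y\omega(\hat\alpha,\alpha^\circ)+\frac4m\le CYe^{-ck}+Y(Ck)^{k/2}\sqrt{2\kappa\mathcal E_P(\hat\alpha)}+\frac4m.$$
The middle term on the right is at most $\frac\kappa4\mathcal E_P(\hat\alpha)+2(Ck)^kY^2$. Inserting this in (13),
$$\mathbb E\,\mathcal E_P(\hat\alpha)\le C(\log m)^{d+1}\Big(\frac{e^{-ck}}{\sqrt m}+\frac{(Ck)^k}{m}\Big)+\frac{C(\log n)^d}{n}.$$
Choose $k=\lceil\ell(m)/4\rceil$. Then $(Ck)^k/m=m^{-3/4+o(1)}$ and $(\log m)^{d+1}=e^{o(\ell(m))}$, which gives the excess risk bound. The $W_1$ bound follows from (12) with $N=\min\{m,n\}$. $\square$

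## Appendix C. Zeros and the Support of the Barycenter

### C.1 Proof of Theorem 1

Let $\alpha=\alpha_P$, $A=La_\alpha$, $b_i=e^{-\psi_{\alpha,\beta_i}}\beta_i$ and $B_i=Lb_i$. The function $V=\log A-\sum_iw_i\log B_i$ is real analytic on $\mathbb R^d$. By Proposition 1 it is constant on $\operatorname{supp}\alpha$. If $V$ is nonconstant, its level sets are Lebesgue null, and they meet $\mathcal X$ in finite sets when $d=1$.

Suppose that $V$ is constant. Fix $e\in\mathbb R^d$, and consider the entire functions $A_e(z)=A(ze)$ and $B_{i,e}(z)=B_i(ze)$. The identity
$$A_e'/A_e=\sum_iw_i\,B_{i,e}'/B_{i,e}$$
holds on $\mathbb R$, and hence between meromorphic functions on $\mathbb C$. At a given point, let $n_0$ and $n_i$ be the orders of vanishing of $A_e$ and $B_{i,e}$. Taking residues gives $\sum_iw_i(n_i-n_0)=0$. By independence over $\mathbb Q$, $n_i=n_0$ for all $i$.

The functions $B_{i,e}$ thus have the same zeros, with multiplicities, and they have order at most one. By Hadamard's factorization theorem, $B_{i,e}/B_{1,e}$ is the exponential of an affine function. So the smooth function $\log(B_i/B_1)$ is affine on every real line through the origin, and is therefore affine on $\mathbb R^d$.

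By uniqueness of Laplace transforms, $b_i$ is a multiple of the translate of $b_1$ by some vector $t_i$. The conditional law $e^{\kappa x\cdot y}b_i(dy)/B_i(x)$ is then the translate by $t_i$ of the corresponding law for $i=1$. Integrating against $\alpha(dx)$ shows that $\beta_i$ is a translate of $\beta_1$. $\square$

### C.2 Proof of Lemma 5

Constants in this proof may depend on $\beta$. Let $A_\beta=La_\beta$. This function has a complex zero $z_0$. Otherwise Hadamard's theorem would make it the exponential of an affine function, and $\beta$ would be a Dirac mass.

Choose a smooth real function $v$ with
$$L(va_\beta)(z_0)\neq0. \tag{14}$$
Either the real or the imaginary part of $y\mapsto e^{-\kappa z_0y}$ works, since $a_\beta(\mathcal X)>0$.

**The population $P_\eta$.** Let $Kf(x)=\int h_{\beta,\beta}(x,y)f(y)\,d\beta(y)$ and $\theta=v-K^2v$. Then $\theta$ is smooth and $\int\theta\,d\beta=0$.

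Put $\beta_0=\beta$, $\beta_1=(1+\eta\theta)\beta$ and $\alpha=\alpha_{P_\eta}$. Let $(\varphi_i,\psi_i)$ be the potentials of $(\alpha,\beta_i)$. By Proposition 1, we can normalize them so that
$$\varphi_0(0)=\varphi_1(0),\qquad 2p_\alpha=\varphi_0+\varphi_1\ \text{ on }\operatorname{supp}\alpha. \tag{15}$$
Set $A=La_\alpha$, $b_i=e^{-\psi_i}\beta_i$ and $B_i=Lb_i$.

As $\eta\to0$, we have $\alpha\to\beta$ by Appendix B.2. By Lemma 1 and (15), the functions $p_\alpha,\varphi_i,\psi_i$ all converge uniformly to $p_\beta$. Hence $A,B_0,B_1\to A_\beta$ locally uniformly on $\mathbb C$.

*Step 1: linearization.* We have $b_1=e^ub_0$, where $u=\log(1+\eta\theta)-(\psi_1-\psi_0)$. Define the Markov operators
$$K_\eta f(x)=\int h_{\alpha,\beta}(x,y)f(y)\,d\beta(y),\qquad K_\eta^*f(y)=\int h_{\alpha,\beta}(x,y)f(x)\,d\alpha(x).$$
Lemma 1 gives
$$\varphi_1-\varphi_0=\log K_\eta e^u,\qquad \psi_1-\psi_0=\log K_\eta^*e^{-(\varphi_1-\varphi_0)}. \tag{16}$$
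The kernel $e^{\kappa xy}$ on $[-1,1]^2$ has projective diameter $4\kappa$. By the Birkhoff–Hopf theorem (Lemmens and Nussbaum, 2012), each of the two maps in (16) contracts oscillations by the factor $\tanh\kappa<1$. Therefore
$$\operatorname{osc}u\le C\eta+\tanh^2(\kappa)\operatorname{osc}u,$$
and so $\operatorname{osc}u\le C\eta$. By (15), $K_\eta e^u(0)=1$, so $u$ vanishes somewhere and $\|u\|_\infty\le C\eta$.

Expanding (16) now gives $u=\eta\theta+K_\eta^*K_\eta u+O(\eta^2)$, uniformly. The uniformly bounded function $\zeta=u/\eta-v$ thus satisfies
$$\zeta-K_\eta^*K_\eta\zeta=(K_\eta^*K_\eta-K^2)v+O(\eta).$$
The right side tends to zero uniformly, because $h_{\alpha,\beta}\to h_{\beta,\beta}$ uniformly and $\alpha\to\beta$. By (8), $\operatorname{osc}(K_\eta^*K_\eta\zeta)\le(1-e^{-M})\operatorname{osc}\zeta$. Hence $\operatorname{osc}\zeta\to0$. It follows that, locally uniformly on $\mathbb C$,
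$$(B_1-B_0)/\eta=L(va_\beta)+\zeta(0)A_\beta+o(1). \tag{17}$$

*Step 2: counting.* By (15), the entire function $G=A^2-B_0B_1$ vanishes on $\operatorname{supp}\alpha$. It satisfies $|G(z)|\le Ce^{2\kappa|z|}$. With $\bar B=(B_0+B_1)/2$,
$$G=(A-\bar B)(A+\bar B)+\tfrac14(B_1-B_0)^2.$$
By Hurwitz's theorem, $A+\bar B$ has a zero $z_\eta$ with $z_\eta\to z_0$. By (14) and (17),
$$|G(z_\eta)|=\tfrac14|(B_1-B_0)(z_\eta)|^2\ge c\eta^2.$$
Lemma 4 now bounds the size of $\operatorname{supp}\alpha$.

**The population $Q_\eta$.** Fix a small $s>0$, and let $\tilde b=(1+sv)a_\beta$ and $\tilde B=L\tilde b$. By (14), $\tilde B(z_0)\ne0$. Define $\tilde\beta=L(\beta/\tilde B)\,\tilde b$ as in (10), so that $\varphi_{\beta,\tilde\beta}=\log\tilde B$. The density $d\tilde\beta/d\beta$ is smooth and tends uniformly to 1 as $s\to0$. We may therefore assume that it lies in $[\frac12,2]$.

Let $\alpha=\alpha_{Q_\eta}$ and $A=La_\alpha$. Let $B_0$ and $B_1$ be the entire extensions of $e^{\varphi_{\alpha,\beta}}$ and $e^{\varphi_{\alpha,\tilde\beta}}$, normalized by $B_0(0)=A_\beta(0)$ and $B_1(0)=\tilde B(0)$. As before, $A,B_0\to A_\beta$ and $B_1\to\tilde B$ locally uniformly.

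By Proposition 1, the meromorphic function
$$W=\frac{A'}{A}-(1-\eta)\frac{B_0'}{B_0}-\eta\frac{B_1'}{B_1}$$
vanishes on $\operatorname{supp}\alpha\cap(-1,1)$. So does the entire function $G=AB_0B_1W$, which satisfies $|G(z)|\le Ce^{3\kappa|z|}$.

Take a closed disc centered at $z_0$ that contains no other zero of $A_\beta$ and no zero of $\tilde B$, and let $\Gamma$ be its boundary. For small $\eta$, Hurwitz's theorem shows that $A$ and $B_0$ have the same number $j\ge1$ of zeros in the disc, and that $B_1$ has none. The argument principle gives
$$\oint_\Gamma W\,dz=2\pi i\,\eta j.$$
Thus $|W|\ge c\eta$ somewhere on $\Gamma$. Since $|AB_0B_1|\ge c$ on $\Gamma$, Lemma 4 applies to $G$. The endpoints $\pm1$ add at most two atoms. $\square$

## Appendix D. Proof of the Lower Bounds

We use Le Cam's two-point inequality. Suppose that two instances generate data whose laws are within total variation distance $\frac12$, and that their nonnegative losses sum to at least $s$ at every $\alpha$. Then every estimator has expected loss at least $s/4$ on one of them. With random inputs it suffices to treat $n=\infty$, since an estimator can draw its own samples.

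We also lift examples from dimension one. Let $\rho$ be uniform on $[-1,1]^{d-1}$, and let $P^\rho$ be the law of $\beta\otimes\rho$ when $\beta\sim P$. The potentials of $(\alpha\otimes\rho,\beta\otimes\rho)$ are those of $(\alpha,\beta)$ plus $p_\rho$ in the remaining variables. The term $p_\rho$ cancels in both $V$ and $S_\gamma$. By Proposition 1,
$$\alpha_{P^\rho}=\alpha_P\otimes\rho,\qquad \min F_{P^\rho}=\min F_P. \tag{18}$$
Taking the product with $\rho$ also preserves $W_1$ and total variation distances.

### D.1 The Wasserstein Lower Bounds

By (18), we may take $d=1$. Let $\beta$ be uniform on $[-1,1]$. If $\alpha$ is supported on $N$ points, at least half of the mass of $\beta$ lies at distance at least $1/(2N)$ from them. Hence $W_1(\alpha,\beta)\ge1/(4N)$, and Lemma 5 gives
$$W_1(\alpha_{P_\eta},\beta)\ge\frac{c}{\ell(1/\eta)},\qquad W_1(\alpha_{Q_\eta},\beta)\ge\frac{c}{\ell(1/\eta)}.$$
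All inputs involved are regular for small $\eta$, and $\beta$ is the barycenter of $P_0=Q_0=\delta_\beta$.

- For Theorem 2, note that $\mathcal W_1(P_0,P_\eta)\le C\eta$.
- For Theorem 3(ii), compare $P_0$ and $P_\eta$ with $\eta=1/(2\|\theta\|_\infty\sqrt n)$. The relative entropy between the data laws is at most $n\eta^2\|\theta\|_\infty^2=\frac14$. By Pinsker's inequality, their total variation distance is at most $\frac12$.
- For Theorem 4(ii), compare $Q_0$ and $Q_\eta$ with $\eta=1/(2m)$. The total variation distance is at most $m\eta=\frac12$.

Le Cam's inequality completes the last two cases. $\square$

### D.2 Proof of Lemma 7 and of the Excess Risk Bound in Theorem 4(ii)

Since $F_{R_t}+F_{R_{-t}}=2F_{R_0}$, it suffices to prove
$$2\min F_{R_0}-\min F_{R_t}-\min F_{R_{-t}}\ge te^{-C\ell(1/t)}. \tag{19}$$
By (18), we may take $d=1$.

*Step 1: the example.* Let $I=[-\frac12,\frac12]$, and let $a^\circ$ be the multiple of Lebesgue measure on $I$ with $\|a^\circ\|=1$. Then $A=La^\circ$ is a positive multiple of $\sinh(\kappa z/2)/z$. Its zeros are simple and lie at $2\pi ij/\kappa$ for integers $j\ne0$.

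Put $\alpha^\circ=Aa^\circ$, so that $p_{\alpha^\circ}=\log A$. Let $\beta_-=\delta_0$. Let $\beta_+$ be given by (10) with $\alpha=\alpha^\circ$ and $b=a^\circ*a^\circ$. Since $Lb=A^2$, we have, up to additive constants,
$$\varphi_{\alpha^\circ,\beta_+}=2\log A,\qquad\varphi_{\alpha^\circ,\beta_-}=0,\qquad V_{R_t,\alpha^\circ}=-2t\log A.$$
In particular, $\alpha^\circ=\alpha_{R_0}$.

*Step 2: an approximation lower bound.* Let $f=A^2\log A$. Let $\varepsilon_k$ be the $L^1(I)$ distance from $f$ to the polynomials of degree less than $k$. We claim that
$$\varepsilon_k\ge e^{-Ck}\qquad\text{for all }k\ge1. \tag{20}$$

Let $J(x)=\int_0^xf$. Integrating a best approximant gives a polynomial $q$ of degree at most $k$ with $|J-q|\le\varepsilon_k\le C$ on $I$. By Bernstein's lemma (Ransford, 1995), $|q|\le C^k$ on any fixed bounded subset of $\mathbb C$.

Join $0$ to $z_1=3\pi i/\kappa$ by two arcs, one through the left half-plane and one through the right. Let $\Omega_\pm$ be a thin, simply connected neighborhood of the union of $I$ with each arc. Then $J$ extends to bounded holomorphic functions $J_\pm$ on $\Omega_\pm$. The arcs enclose exactly one zero of $A$, so $J_+'-J_-'=\pm2\pi iA^2$ near $z_1$. We can therefore fix a point $z_2\in\Omega_+\cap\Omega_-$ with $J_+(z_2)\ne J_-(z_2)$.

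The two-constants theorem (Ransford, 1995) provides $\vartheta>0$, depending only on $\Omega_\pm$, $I$ and $z_2$, with the following property. If a holomorphic function on $\Omega_\pm$ is bounded by $N$, and by $\varepsilon\le N$ on $I$, then its modulus at $z_2$ is at most $\varepsilon^\vartheta N^{1-\vartheta}$. Applying this to $J_\pm-q$,
$$0<|J_+(z_2)-J_-(z_2)|\le2\,\varepsilon_k^\vartheta\,C^k.$$
This proves (20).

*Step 3: a nearly flat direction.* By duality, there is a function $g$ on $I$ with $|g|\le1$ and $\int fg\,dx=\varepsilon_k$ that is orthogonal to all polynomials of degree less than $k$. Define the signed measure of total mass zero
$$\sigma=A^2g\,dx-\Big(\int A^2g\,dx\Big)\alpha^\circ.$$
The density of $\alpha^\circ$ is bounded below on $I$. Hence $\alpha_\pm=\alpha^\circ\pm c_1\sigma$ belong to $\mathcal M$ for some $c_1>0$ independent of $k$.

If $u$ is entire with $|u(z)|\le Ce^{C|z|}$, Cauchy's estimates for its Taylor remainder give $|\int ug\,dx|\le(C/k)^k$. Apply this to $A(x)^2$, to $A(x)e^{\kappa xy}$ and to $e^{\kappa xy}$, for $y\in[-1,1]$. We obtain
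$$\Big|\int A^2g\,dx\Big|+\|L(\sigma/A)\|_\infty+\|L(\sigma/A^2)\|_\infty\le(C/k)^k.$$
The second term controls $\|\sigma/A\|^2$, and hence $H(\alpha_\pm|\alpha^\circ)$ by (4). The third controls the residual $r$ for $\beta_+$, and hence $D_{\beta_+}(\alpha_\pm|\alpha^\circ)$ by (5). Also $D_{\beta_-}=0$ and $\int\log A\,d\sigma\ge\varepsilon_k-(C/k)^k$. For large $k$, identity (3) and the bound (20) give
$$\kappa\big(F_{R_{\pm t}}(\alpha_\pm)-F_{R_{\pm t}}(\alpha^\circ)\big)\le(C/k)^k-2c_1te^{-Ck}.$$

Choose $k=\lceil2\ell(1/t)\rceil$. Then $(C/k)^k=t^{2-o(1)}$, which is negligible compared with $te^{-Ck}=t^{1+o(1)}$. Adding the two inequalities, and using $F_{R_t}(\alpha^\circ)+F_{R_{-t}}(\alpha^\circ)=2\min F_{R_0}$, proves (19) and Lemma 7.

*Step 4: testing.* For $t\le\frac14$, the relative entropy between the Bernoulli laws with parameters $\frac12\pm t$ is at most $16t^2$. With $t=1/(8\sqrt m)$, the laws $R_t^{\otimes m}$ and $R_{-t}^{\otimes m}$ are thus within total variation distance $\frac12$. Lemma 7 and Le Cam's inequality give the excess risk bound in Theorem 4(ii). $\square$

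### D.3 The Excess Risk Bound in Theorem 3(ii)

Let $\mathbf 1=(1,\dots,1)$ and $\nu_t=(\frac12+t)\delta_{\mathbf 1}+(\frac12-t)\delta_{-\mathbf 1}$. We compare the input pairs $(\nu_t,\nu_t)$ and $(\nu_{-t},\nu_{-t})$, whose excess risks are $S_\gamma(\cdot,\nu_{\pm t})$. Let $\alpha_t$ minimize the sum of these two risks. It is the barycenter of $\frac12\delta_{\nu_t}+\frac12\delta_{\nu_{-t}}$, so $\alpha_t\to\nu_0$ as $t\to0$ by Appendix B.2.

Define
$$\Lambda_t(s)=\int\log\cosh(\kappa\,x\cdot\mathbf 1+s)\,d\alpha_t(x),$$
and let $\Lambda_t^*$ be its convex conjugate. In (2), parametrize $u$ by $e^{-u}\nu_\tau=\frac12(e^s\delta_{\mathbf 1}+e^{-s}\delta_{-\mathbf 1})$. This loses nothing, because the functional is invariant under adding constants to $u$. We obtain
$$\Phi(\alpha_t,\nu_\tau)=\mathrm{KL}(\nu_\tau\|\nu_0)-\Lambda_t^*(2\tau).$$
We have $S_\gamma(\alpha_t,\nu_0)\ge0$, and $\tau\mapsto\Phi(\nu_\tau,\nu_\tau)$ is convex because $H\ge0$. Taking a second difference in $\tau$ gives
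$$\kappa\sum_\pm S_\gamma(\alpha_t,\nu_{\pm t})\ge\Lambda_t^*(2t)+\Lambda_t^*(-2t)-2\Lambda_t^*(0)-4t^2-O(t^4).$$

As $t\to0$, the convex functions $\Lambda_t$ converge locally uniformly, with two derivatives, to an even function whose second derivative at $0$ is $\cosh^{-2}(\kappa d)$. Their minimizers $s_t$ therefore tend to $0$. Evaluating the supremum that defines $\Lambda_t^*(\pm2t)$ at $s_t\pm2t\cosh^2(\kappa d)$ yields
$$\Lambda_t^*(\pm2t)\ge\Lambda_t^*(0)\pm2ts_t+2t^2\cosh^2(\kappa d)-o(t^2).$$
Consequently, for every $\alpha\in\mathcal M$,
$$S_\gamma(\alpha,\nu_t)+S_\gamma(\alpha,\nu_{-t})\ge(4-o(1))\,\gamma t^2\sinh^2(\kappa d).$$

Take $t=1/(8\sqrt n)$. The relative entropy between the laws of the $2n$ observations is at most $32nt^2=\frac12$, so their total variation distance is at most $\frac12$. Le Cam's inequality gives the lower bound $(1-o(1))\,\gamma\sinh^2(d/\gamma)/(64n)$, which completes the proof. $\square$
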